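# On Solving Nonconvex Min-Max Problems by First-Order Methods with Relative and Absolute Error in Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds stationary points of a smooth nonconvex function under any relative gradient error below one. We determine how much of this robustness remains for nonconvex–strongly-concave min-max problems with condition number $\kappa$. For relative error, the threshold is exactly $(\kappa+1)^{-1/2}$. At any fixed fraction of it, a single-loop method finds an $\varepsilon$-stationary point in $O(\sqrt\kappa\,\varepsilon^{-2})$ oracle calls, the order known for exact gradients. Above it, every randomized method needs a number of calls exponential in the dimension. For absolute error $\delta$, we prove that the dimension-free complexity is $\varepsilon^{-2}\exp(\Theta(\kappa\delta^2/\varepsilon^2))$, up to a factor polynomial in $\kappa$. Thus an error equal to any fixed small fraction of the target accuracy makes the problem exponentially hard in the condition number.

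## 1 Introduction

Computed gradients are rarely exact. They are rounded, compressed, or obtained from auxiliary problems that are solved approximately. Such errors can be systematic, so averaging need not remove them. Following Polyak [2], one models them by a relative level $\alpha$ and an absolute level $\delta$:
$$\|\widetilde\nabla f-\nabla f\|\le\alpha\|\nabla f\|+\delta. \tag{1}$$
For smooth minimization, convex or not, these errors are benign. Gradient descent reaches $\|\nabla f\|\le\varepsilon$ at its usual rate whenever $\alpha+\delta/\varepsilon$ stays below a constant smaller than one.

**Min-max problems with inexact gradients.** Vasin et al. [1] began the study of relative errors for
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y). \tag{2}$$
For strongly-convex–strongly-concave $f$ with condition number $\kappa$, they showed that gradient descent-ascent tolerates $\alpha\lesssim\kappa^{-1}$, while extragradient tolerates $\alpha\lesssim\kappa^{-1/2}$. Their guiding question was how oracle complexity trades off against oracle error, and they suggested the combined model (1) for future work. Their negative results concern particular algorithms.

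We answer this question over all algorithms when $f$ is strongly concave in $y$ and may be nonconvex in $x$. This is a standard model for robust and adversarial learning. The goal is an *$\varepsilon$-stationary point*, that is, a pair with $\|\nabla f(x,y)\|\le\varepsilon$.

**Related works on inexact gradients.** For strongly convex minimization, the bounds of [1] were improved in [3, 4] to $O((\sqrt\kappa+\alpha^2\kappa)\ln(1/\varepsilon))$ for $\alpha\le1/3$. A lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\alpha)}\ln(1/\varepsilon)$ for span methods appears in [5]. In that setting, errors cost at most a power of $\kappa$.

**Related works on nonconvex min-max problems.** With exact gradients, $\widetilde O(\sqrt\kappa\,\varepsilon^{-2})$ calls suffice [6, 7]. This order is optimal for making the gradient of $\max_y f$ small [7, 8]; see also [9]. Unbiased stochastic noise has a polynomial cost [11, 12]. We know of no earlier lower bound for this class that is caused by errors of the form (1).

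**Contributions.**

*Relative error.* We find the exact threshold $\alpha^*=(\kappa+1)^{-1/2}$. Below it, an explicit single-loop method converges, with no logarithmic factors in its complexity (Theorem 3). Above it, no method has a dimension-free guarantee (Theorem 4).

*Absolute error.* We prove upper and lower bounds whose exponents are both proportional to $\kappa\delta^2/\varepsilon^2$ (Theorems 5 and 6). The lower bound holds even when the errors are small in both the relative and the absolute sense. In particular, the complexity is polynomial in $\kappa$ if and only if $\delta\lesssim\varepsilon\sqrt{\ln\kappa/\kappa}$.

Several ingredients are borrowed. Our algorithm combines the proximal anchor of Smoothed GDA [10, 11] with quasi-hyperbolic momentum [13]. Its analysis uses approximate subgradients of a max-function, as in [14]. The hard function of Theorem 6 builds on the chain of Carmon et al. [15]. Theorem 5 passes to a Bayesian problem by Yao's principle [16], as was done for bandit optimization in [17]. Its backtracking rule is modeled on the finite-injury arguments of computability theory.

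**Paper organization.** Section 2 treats relative errors and Section 3 treats absolute errors. The proofs are in Appendices A and B. All norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2 Min-max problems with relative error

Write $\Phi(x)=\max_y f(x,y)$ and $\kappa=L/\mu$. The starting point is the origin.

**Assumption 1.** Each of $\nabla_xf$ and $\nabla_yf$ is $L$-Lipschitz in $x$ and $L$-Lipschitz in $y$. The function $f(x,\cdot)$ is $\mu$-strongly concave, and
$$\max\Big\{\Phi(0)-\inf\Phi,\ \ \Phi(0)-f(0,0),\ \ \tfrac1L\|\nabla_xf(0,0)\|^2\Big\}\le\Delta .$$

**Assumption 2 (Noise).** The oracle is a map $\widetilde\nabla f=(\widetilde\nabla_xf,\widetilde\nabla_yf)$ that satisfies (1) at every point.

For $\delta=0$ this is the noise model of [1] for problem (2). A method knows all the parameters, may be randomized, and may query arbitrary points. We count oracle calls.

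> **Algorithm 1** (Smoothed descent-ascent with dual momentum).
>
> **Input:** $L$, $\kappa$, $h$.
>
> **Set** $A=\sqrt{h^3\kappa}$ and $\theta=h^2/A$ if $\kappa\ge h^{-3}$, and $A=\theta=0$ otherwise.
>
> **Set** $\beta=h(A+h)/\kappa$, $\ x_0=z_0=0$, $\ y_0=p_0=0$.
>
> **For** $t=0,1,\dots$, query $(u_t,q_t)=\widetilde\nabla f(x_t,y_t)$ and set
> $$x_{t+1}=z_t-\tfrac1{2L}u_t,\qquad z_{t+1}=z_t-\tfrac\beta Lu_t,$$
> $$p_{t+1}=(1-\theta)p_t+\theta q_t,\qquad y_{t+1}=y_t+\tfrac1L(hq_t+Ap_{t+1}).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\kappa\ge10$ and*
$$\eta:=1-(\alpha+\delta/\varepsilon)\sqrt{\kappa+1}>0.$$
*Then Algorithm 1 with $h=c\eta$ generates an $\varepsilon$-stationary point $(x_t,y_t)$ for some*
$$t\le C\eta^{-9/2}\,\sqrt\kappa\,\frac{L\Delta}{\varepsilon^2}.$$

Since $\alpha+\delta/\varepsilon<1/3$, the iterate with the smallest observed gradient is then $2\varepsilon$-stationary. The next result shows that no method admits a larger threshold.

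**Theorem 4.** *Let $\delta=0$, $\alpha>(\kappa+1)^{-1/2}$ and $\varepsilon^2\le L\Delta/4$. There is $\tau=\tau(\alpha,\kappa)>0$ with the following property. For $d_x=1$, any $d_y$, and any method making $N$ calls, there is an instance satisfying Assumptions 1 and 2 on which the output is $\varepsilon$-stationary with probability at most $2(N+1)e^{-\tau^2d_y/2}$.*

Both proofs are in Appendix A.

**Remark 1.** The order $\kappa^{-1/2}$ appeared in [1] as a sufficient condition for one method. Once convexity in $x$ is dropped, it is a barrier for all methods. The boundary case $\alpha=\alpha^*$ is not decided here.

**Remark 2.** As in [1], the error is measured against the full gradient. Our lower bounds use this fact. They do not apply if each partial gradient has a small error relative to its own norm.

## 3 Min-max problems with absolute error

The instance in Theorem 4 has unbounded gradients, and hence unbounded errors. When the errors are bounded, the barrier can be crossed at an exponential price.

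**Theorem 5.** *Let $\alpha=0$, $\kappa\ge10$, $\delta\le c\varepsilon$ and $\varepsilon^2\le L\Delta$. For all $d_x,d_y$ there is a randomized method that, under Assumptions 1 and 2, outputs an $\varepsilon$-stationary point with probability at least $2/3$ after at most*
$$C\kappa\ln^2\kappa\cdot\frac{L\Delta}{\varepsilon^2}\exp\Big(C\frac{\kappa\delta^2}{\varepsilon^2}\Big)\quad\text{calls.}$$

**Theorem 6.** *Let $\kappa\ge C$, $0<\delta\le\varepsilon$ and $\varepsilon^2\le cL\Delta$. There are dimensions $d_x,d_y$ in which every randomized method making fewer than*
$$c\,\frac{L\Delta}{\varepsilon^2}\exp\Big(c\,\frac{\kappa\delta^2}{\varepsilon^2}\Big)\quad\text{calls}$$
*outputs an $\varepsilon$-stationary point with probability at most $1/3$ on some instance. This instance satisfies Assumption 1 and*
$$\|\widetilde\nabla f-\nabla f\|\le\min\{\delta,\ (\delta/\varepsilon)\|\nabla f\|\}.$$

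Both proofs are in Appendix B. Together the theorems give the following.

**Corollary 7.** *Let $\alpha=0$, $\kappa\ge C$, $\delta\le c\varepsilon$ and $\varepsilon^2\le cL\Delta$. The dimension-free randomized complexity is at most $\kappa^{O(1)}L\Delta/\varepsilon^2$ if and only if $\delta=O(\varepsilon\sqrt{\ln\kappa/\kappa})$.*

**Remark 3.** The hard function in Theorem 6 is a chain laid along the depth-first traversal of binary trees of height $k$. Each internal vertex has a dual variable that makes its subtree expensive and opens a shortcut past it. These variables keep $\Delta$ independent of $k$. At any moment, at most $k$ undiscovered dual variables have nonzero derivatives, each of size $O(\varepsilon/\sqrt\kappa)$. An error of order $\varepsilon\sqrt{k/\kappa}$ therefore hides all the shortcuts, and the method must traverse every tree in full.

**Remark 4.** Theorem 5 bounds oracle calls only. Its method comes from the minimax theorem, and we do not claim that it is computationally efficient.

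## Appendix A. Missing proofs for Section 2

In Sections A.1, A.2 and B.1 we divide $f$ by $L$, so that $L=1$ and $\mu=1/\kappa$.

### A.1 The smoothed problem

The function $f+\frac12\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave. Hence any two points $(x,y)$ and $(\bar x,\bar y)$, with gradients $(g^x,g^y)$ and $(\bar g^x,\bar g^y)$, satisfy
$$\langle g^x-\bar g^x,x-\bar x\rangle+\|x-\bar x\|^2\ge\langle g^y-\bar g^y,y-\bar y\rangle+\mu\|y-\bar y\|^2. \tag{3}$$
We also use the fact that a convex $6$-smooth function $\psi$ satisfies [18, Theorem 2.1.5]
$$D_\psi(a,b):=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle\ge\tfrac1{12}\|\nabla\psi(a)-\nabla\psi(b)\|^2. \tag{4}$$

Define
$$\varphi(z,y)=\min_x\{f(x,y)+\|x-z\|^2\},\qquad P(z)=\max_y\varphi(z,y),$$
with minimizer $\hat x(z,y)$ and maximizer $y^*(z)$. Put $\psi=\|z\|^2-\varphi$ and $\Gamma=P-\varphi\ge0$.

**Lemma 8.**

(a) *We have $\nabla\varphi(z,y)=\nabla f(\hat x,y)$ and $\nabla_z\psi=2\hat x$. The function $\psi$ is jointly convex and $6$-smooth. It is $4$-smooth in $z$, and it is $2$-smooth and $\mu$-strongly convex in $y$.*

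(b) *For any $\psi$ with these convexity and smoothness properties, $\min_y\psi$ is convex and $4$-smooth, $P$ is $2$-smooth, and*
$$\|\nabla\varphi(z,y)-(\nabla P(z),0)\|^2\le12\,\Gamma(z,y).$$

(c) *The map $y^*$ is $\sqrt\kappa$-Lipschitz. Moreover, $P(0)-\inf P\le\Delta$, $\ \Gamma(0,0)\le\frac32\Delta$ and $\|\hat x(0,0)\|^2\le\Delta$.*

*Proof.* (a) The function minimized in $\varphi$ is $1$-strongly convex and $3$-smooth in $x$. Its minimizer is the fixed point of the $\frac12$-contraction $x\mapsto z-\frac12\nabla_xf(x,y)$. So $\hat x$ is $2$-Lipschitz in $z$ and $1$-Lipschitz in $y$. Danskin's theorem gives the gradients, and the smoothness bounds follow. The convexity claims hold because $\psi=\max_x\psi_x$, where
$$\psi_x(z,y)=2\langle x,z\rangle-\|x\|^2-f(x,y).$$

(b) The function $\min_y\psi$ is convex. At each $z$ it is touched from above by the $4$-smooth function $\psi(\cdot,y^*(z))$, so it is $4$-smooth. Hence $P=\|z\|^2-\min_y\psi$ is $2$-smooth. The last claim is (4) with $a=(z,y)$ and $b=(z,y^*(z))$.

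(c) At $(x,y)=(\hat x(z,y^*(z)),y^*(z))$ the gradient of $f$ is $(2(z-x),0)$. For two such points, (3) gives
$$\mu\|y-\bar y\|^2\le2\langle z-\bar z,x-\bar x\rangle-\|x-\bar x\|^2\le\|z-\bar z\|^2.$$
By the minimax theorem, $P(z)=\min_x\{\Phi(x)+\|x-z\|^2\}$, so $\inf\Phi\le P\le\Phi$. Strong convexity gives $\varphi(0,0)\ge f(0,0)-\frac12\|\nabla_xf(0,0)\|^2$ and $\|\hat x(0,0)\|\le\|\nabla_xf(0,0)\|$. The remaining claims follow from Assumption 1. ∎

### A.2 Proof of Theorem 3

Let $g_t=(g^x_t,g^y_t)=\nabla f(x_t,y_t)$ and $e_t=(e^x_t,e^y_t)=(u_t,q_t)-g_t$. With $a_t=(z_t,y_t)$ and $\hat x_t=\hat x(a_t)$, put
$$\xi_t=x_t-\hat x_t,\quad s_t=\nabla_y\varphi(a_t),\quad r_t=g^y_t-s_t,\quad\pi_t=\nabla P(z_t),\quad v_t=y_t-y^*(z_t).$$
Then $\|r_t\|\le\|\xi_t\|$. The vector $G_t=g^x_t+2(x_t-z_t)$ satisfies $\|\xi_t\|\le\|G_t\|\le3\|\xi_t\|$.

The first lemma is the source of the constant $\kappa+1$.

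**Lemma 9.** *At every iteration, with $Y=\|\pi+e^x\|^2+\kappa\|e^y-2\mu v\|^2$,*
$$2\langle\pi,u\rangle\ge\|g\|^2-(\kappa+1)\|e^y\|^2-\|e^x\|^2-10\|\xi\|^2+Y+4\langle q,v\rangle-2\langle s,q\rangle .$$

*Proof.* Apply (3) to $(x,y)$ and $(\bar x,\bar y)=(z-\pi/2,\,y^*(z))$, where the gradient is $(\pi,0)$. Since $2(x-\bar x)=G-(g^x-\pi)$, we obtain
$$\begin{aligned}\|g^x-\pi\|^2&\le\|G\|^2-4\langle g^y,v\rangle-4\mu\|v\|^2\\&\le9\|\xi\|^2-4\langle q,v\rangle+\kappa\|e^y\|^2-\kappa\|e^y-2\mu v\|^2 .\end{aligned}$$
Also,
$$\|g^y\|^2=\|e^y\|^2+2\langle s+r,q\rangle-\|q\|^2\le\|e^y\|^2+2\langle s,q\rangle+\|\xi\|^2.$$
Substitute both bounds into the identity
$$2\langle\pi,u\rangle=\|g\|^2-\|g^y\|^2-\|g^x-\pi\|^2+\|\pi+e^x\|^2-\|e^x\|^2.\qquad∎$$

Fix $N$. For sequences, write $(a,b)=\sum_{t=0}^N\langle a_t,b_t\rangle$ and $|a|^2=(a,a)$. Put
$$S^2=|g|^2+|\pi|^2+\mu|v|^2+\Delta/\beta .$$

**Lemma 10.** *If $h\le c$ and $\kappa|e|^2\le|g|^2$, then*
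$$|\xi|\le|e^x|+ChS,\qquad(s,q)\le ChS^2,\qquad(q,v)\ge-ChS^2.$$

*Proof.* We have $\beta\le h^2$, $\ \Delta\le\beta S^2$, $\ |u|\le2S$ and $|p|\le|q|\le2S$. Since $x_t-z_t=-(\frac12-\beta)u_{t-1}$ for $t\ge1$, we also have $|\xi|\le|G|\lesssim S$.

Let $D_t=D_\psi(a_{t-1},a_t)$ and $D=\sum_{t=1}^ND_t$. By (4),
$$\sum_{t=1}^N\big(\|s_t-s_{t-1}\|^2+4\|\hat x_t-\hat x_{t-1}\|^2\big)\le12D. \tag{5}$$

*Step 1: tracking.* The contraction in Lemma 8(a) gives
$$\|\xi_{t+1}\|\le\tfrac12\|\xi_t\|+\tfrac12\|e^x_t\|+\|\hat x_{t+1}-\hat x_t\|.$$
Hence
$$|\xi|\le|e^x|+2\sqrt\Delta+2\sqrt{3D}. \tag{6}$$

*Step 2: a bound on $D$.* By convexity,
$$D_t\le\langle\nabla\psi(a_t)-\nabla\psi(a_{t-1}),a_t-a_{t-1}\rangle=\langle s_{t-1}-s_t,hq_{t-1}+Ap_t\rangle-2\beta\langle\hat x_t-\hat x_{t-1},u_{t-1}\rangle .$$
Summation by parts gives
$$\sum_{t=1}^N\langle s_{t-1}-s_t,p_t\rangle=\theta(s,q-p)-\langle s_N,p_{N+1}\rangle.$$
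Put $J=A\|p_{N+1}\|/h$. By (5) and Young's inequality,
$$D\lesssim h^2|q|^2+\beta^2S^2+|s|\,(A\theta|q|+hJ). \tag{7}$$

*Step 3: the dual gap.* Since $\Gamma=\psi-\min_y\psi$, Lemma 8 gives
$$\Gamma(a_t)-\Gamma(a_{t-1})\le\langle\nabla\Gamma(a_t),a_t-a_{t-1}\rangle+2\|z_t-z_{t-1}\|^2 .$$
Here $\nabla_y\Gamma(a_t)=-s_t$ and $\|\nabla_z\Gamma(a_t)\|\le\|\pi_t\|+\|g_t\|+\|\xi_t\|$. Summing,
$$\Gamma(a_N)+\sum_{t=1}^N\langle s_t,hq_{t-1}+Ap_t\rangle\lesssim\beta S^2.$$
Use (5) to replace $\langle s_t,q_{t-1}\rangle$ by $\langle s_{t-1},q_{t-1}\rangle$. Lemma 8(b) gives $h\langle s_N,q_N\rangle\le\Gamma(a_N)+3h^2|q|^2$. Therefore
$$h(s,q)+A(s,p)\lesssim\beta S^2+h^2|q|^2+D. \tag{8}$$
If $A=0$, then (7) gives $D\lesssim h^2S^2$, and the first two claims follow from (6) and (8).

*Step 4: momentum.* Suppose $A>0$. Then $A\ge1$ and $A\theta=h^2$. Put $E=AS^2/\kappa$. We have $E\le h^3S^2$, $\ A|e|^2\le E$ and $\beta S^2\le E$. By (6), $|\xi|^2\lesssim E+D$.

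Squaring the recursion for $p$ and summing gives
$$A(q,p)=A|p|^2+\tfrac12J^2-\tfrac12h^2|q-p|^2. \tag{9}$$
Next, $\psi_{x_t}$ is a convex minorant of $\psi$, and $\psi(a_t)-\psi_{x_t}(a_t)\le\frac32\|\xi_t\|^2$. Its gradient at $a_t$ is $\nabla\psi(a_t)+(2\xi_t,-r_t)$. Evaluating its linearization at $a_{t-1}$ gives
$$\langle r_t,y_t-y_{t-1}\rangle\le D_t+\tfrac32\|\xi_t\|^2+2\langle\xi_t,z_t-z_{t-1}\rangle .$$
Consequently $A(r,p)\lesssim E+D+h^2|q|^2$.

Now substitute $s=q-e^y-r$ in (8). Use (9), the last bound, and
$$(e^y,p)\le\tfrac12|p|^2+\tfrac12|e|^2,\qquad(s,q)\ge\tfrac12|q|^2-|e|^2-|\xi|^2 .$$
For small $h$ the terms $Ch^2|q|^2$ are absorbed on the left, and we get
$$h|q|^2+A|p|^2+J^2\lesssim E+D.$$
In particular, $|s|^2\lesssim(E+D)/h$. Inserting these bounds in (7) gives $D\lesssim\sqrt h\,(E+D)$. Thus, for small $h$,
$$D+h|q|^2+h|s|^2+A|p|^2+J^2\lesssim E. \tag{10}$$
Since $E\le h^3S^2$, the first two claims follow from (6) and (10).

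*Step 5: the last claim.* Put $w_t=v_t+\frac{A(1-\theta)}\theta p_t$, or $w_t=v_t$ if $A=0$. Then
$$w_{t+1}=w_t+(A+h)q_t-\zeta_t,\qquad\zeta_t=y^*(z_{t+1})-y^*(z_t).$$
Lemma 8(c) gives $|\zeta|\le2\sqrt\kappa\,\beta S$ and $\|w_0\|^2\le2\kappa\Gamma(0,0)\le3\kappa\beta S^2$.

If $A>0$, then $A/\theta=h\kappa$. In that case (9) and (10) give
$$\tfrac A\theta|p|\lesssim h\sqrt\kappa\,S,\qquad A|q|^2\lesssim h^2S^2,\qquad\tfrac A\theta(q,p)\lesssim E/\theta=hS^2 .$$
So in both cases $|w|\lesssim\sqrt\kappa\,S$, $\ (A+h)|q|^2\lesssim hS^2$ and $(q,w-v)\lesssim hS^2$. Squaring the recursion for $w$ and summing gives
$$-(q,w)\le\frac{\|w_0\|^2+2|w||\zeta|+2|\zeta|^2}{2(A+h)}+(A+h)|q|^2\lesssim\Big(\frac{\kappa\beta}{A+h}+h\Big)S^2=2hS^2 .$$
Adding the bound on $(q,w-v)$ proves the claim. ∎

*Proof of Theorem 3.* Suppose $\|g_t\|>\varepsilon$ for all $t\le N$. Then $\|e_t\|\le(\alpha+\delta/\varepsilon)\|g_t\|$, so
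$$(\kappa+1)|e|^2\le(1-\eta)|g|^2.$$
Sum Lemma 9 over $t$ and apply Lemma 10. The total coefficient of $|e^x|^2$ is $11\le\kappa+1$. With $\mathcal Y=\sum_tY_t$, we obtain
$$2(\pi,u)\ge\eta|g|^2+\mathcal Y-ChS^2 .$$
On the other hand, $P(z_{t+1})\le P(z_t)-\beta\langle\pi_t,u_t\rangle+\beta^2\|u_t\|^2$. Summing gives $(\pi,u)\le\Delta/\beta+4\beta S^2$.

The definition of $Y$ shows that $S^2\lesssim|g|^2+\mathcal Y+\Delta/\beta$. For $h=c\eta$ with $c$ small, these three inequalities give
$$\eta(N+1)\varepsilon^2\le\eta|g|^2\lesssim\Delta/\beta .$$
If $\kappa\ge h^{-3}$, then $1/\beta\le\sqrt\kappa\,h^{-5/2}$. Otherwise $1/\beta=\kappa h^{-2}\le\sqrt\kappa\,h^{-7/2}$. The theorem follows. ∎

### A.3 Proof of Theorem 4

For a unit vector $v\in\mathbb R^{d_y}$, let
$$f_v(x,y)=-2\varepsilon x-\tfrac L2x|x|+\kappa^{-1/2}(2\varepsilon+Lx)\langle v,y\rangle-\tfrac\mu2\|y\|^2 .$$
Then $\Phi(x)=2\varepsilon^2/L+L\min\{x,0\}^2$, and Assumption 1 holds. Write $\nabla f_v=b+e$, where
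$$b=(-2\varepsilon-L|x|,\ -\mu y),\qquad e=\big(\sqrt\kappa\,\mu\langle v,y\rangle,\ \kappa^{-1/2}(2\varepsilon+Lx)v\big).$$
The field $b$ does not depend on $v$, and $\|b\|\ge2\varepsilon$.

Call a point *blind* if $|\langle v,y\rangle|\le\tau\|y\|$. At a blind point,
$$\|e\|\le(\kappa^{-1/2}+\tau\sqrt\kappa)\|b\|,\qquad|\langle e,b\rangle|\le\tau\sqrt\kappa\,\|b\|^2 .$$
Hence $\|\nabla f_v\|^2\ge(1-2\tau\sqrt\kappa)\|b\|^2+\|e\|^2$. The resulting upper bound on $\|e\|^2/\|\nabla f_v\|^2$ tends to $1/(\kappa+1)$ as $\tau\to0$. So we can fix $\tau$ such that every blind point satisfies $\|e\|\le\alpha\|\nabla f_v\|$ and $\|\nabla f_v\|>\varepsilon$. Let the oracle return $b$ at blind points and the exact gradient elsewhere.

Draw $v$ uniformly from the sphere, and run the method against the field $b$. Its $N$ queries and its output are independent of $v$. By the spherical cap bound $\Pr(\langle v,y\rangle>\tau\|y\|)\le e^{-\tau^2d_y/2}$ [19], they are all blind with probability at least $1-2(N+1)e^{-\tau^2d_y/2}$. On this event the true run is identical and fails. Averaging over $v$ gives the required instance. ∎

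## Appendix B. Missing proofs for Section 3

### B.1 Proof of Theorem 5

Enlarging $\delta$ if necessary, assume $\delta\ge c\varepsilon/\sqrt\kappa$. Round all queries and answers to a fine lattice. This at most doubles the error, and we again call the error level $\delta$, with $\delta\le\varepsilon/100$.

The method stops as soon as an answer has norm at most $3\varepsilon/4$. It outputs the point just queried, which is then $\varepsilon$-stationary.

**Reduction to a known prior.** The methods constructed below make a bounded number of queries in a ball whose radius depends only on the parameters. By Assumption 1, the answers there are uniformly bounded. So there are finitely many such deterministic methods, and instances induce finitely many patterns of success and failure. By von Neumann's minimax theorem, it suffices to succeed with probability $2/3$ against each finitely supported prior on instances. Fix such a prior.

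Let $\mathcal F_t$ be the information available after $t$ calls, and set
$$\bar\varphi_t=\mathbb E[\varphi\mid\mathcal F_t],\qquad\bar P_t(z)=\max_y\bar\varphi_t(z,y),\qquad\bar\Gamma_t=\bar P_t-\bar\varphi_t .$$
We omit $t$ when it is the current time. The convexity and smoothness properties of $\psi$ survive averaging, so Lemma 8(b) applies to these functions.

At each point, $\bar\varphi_t$ is a martingale. By Jensen's inequality, $\bar P_t(z)$ is a submartingale and $\bar P_t(z)\le\mathbb E[P(z)\mid\mathcal F_t]$. The run will be truncated, so all stopping times are bounded.

**Two subroutines.** To *probe* $(z,y)$, iterate $x\leftarrow z-\frac12\widetilde\nabla_xf(x,y)$. From within a known distance $R$ of $\hat x(z,y)$, it takes $O(\ln(2+R/\delta))$ steps to come within $2\delta$. The oracle's answer there is within $4\delta$ of $\nabla\varphi(z,y)$.

To *certify* $z$, repeatedly probe $(z,y)$ to obtain $(u,q)$, and update $y\leftarrow y+q/2$ as long as $\|q\|>16\delta$. In each update, $q$ has relative error at most $1/3$. So $\varphi$ increases by at least $\frac29\|\nabla_y\varphi\|^2$, and $\Gamma$ contracts by the factor $1-\frac49\mu$. The final point $y_z$ satisfies
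$$\|\nabla_y\varphi(z,y_z)\|\le20\delta,\qquad\Gamma(z,y_z)\le B:=200\kappa\delta^2 .$$
These guarantees, and those of the probes, hold for every instance consistent with the answers. They therefore hold for all later posterior averages. In particular, a certified $z$ always satisfies
$$\bar P(z)\le\mathbb E[P(z)\mid\mathcal F]\le\bar P(z)+B. \tag{11}$$

**The method.** Put $k=1+\lceil16B/\varepsilon^2\rceil$ and $\gamma=10^{-4}\varepsilon^2$. Certify the origin, which is the first root.

Each *phase* keeps a stack $z^0,\dots,z^j$ of certified points, initially only its root $z^0$. It repeats the following *visit* to the top point $z^j$.

1. Set $y^j=\arg\max_y\bar\varphi(z^j,y)$. Probe $(z^j,y^j)$ to obtain $(u^j,q^j)$.
2. Certify $z^{j+1}=z^j-\frac\varepsilon4u^j/\|u^j\|$ and push it. If $u^j=0$, use any unit direction.
3. Call an index $i\le j$ *stale* if now $\bar\Gamma(z^i,y^i)>\gamma$. If some index is stale, delete all points above the lowest stale one. If none is stale and $j+1=k$, end the phase and take $z^k$ as the next root.

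The certification in step 2 starts from $y_{z^j}$, where $\|\nabla_y\varphi(z^{j+1},\cdot)\|\lesssim\varepsilon$. Also $\|y^j-y_{z^j}\|\le20\kappa\delta$. So every probe can be warm-started within distance $O(\kappa\varepsilon)$, and a visit costs $O(\kappa\ln^2\kappa)$ calls. Certifying the origin costs $O(\kappa\ln^2(\kappa\Delta/\varepsilon^2))$ calls, which is within the claimed bound.

**The number of phases.** Suppose index $i$ is not stale. By Lemma 8(b), $(u^i,q^i)$ is within $4\delta+\sqrt{12\gamma}\le\varepsilon/8$ of $(\nabla\bar P(z^i),0)$. Its norm exceeds $3\varepsilon/4$, because the method has not stopped. Thus
$$\langle\nabla\bar P(z^i),u^i/\|u^i\|\rangle\ge\varepsilon/2,$$
and $2$-smoothness gives $\bar P(z^{i+1})\le\bar P(z^i)-\varepsilon^2/16$.

When a phase ends, this holds simultaneously for all $i<k$. By (11),
$$\mathbb E[P(z^k)-P(z^0)\mid\mathcal F]\le B-k\varepsilon^2/16\le-\varepsilon^2/16 .$$
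The true decreases telescope to at most $\Delta$. So the expected number of phases started is at most $1+16\Delta/\varepsilon^2$.

**The number of visits in a phase.** Condition on the start of a phase. A visit to $z=z^j$ *lives* from its start $\tau$ until the time $\tau'$ when the point it pushed is deleted, or the phase or run ends. Its *charge* is $\bar\Gamma_{\tau'}(z,y^j)\ge0$. Since $\bar\Gamma_\tau(z,y^j)=0$ and $\bar\varphi$ is a martingale,
$$\mathbb E[\text{charge}\mid\mathcal F_\tau]=\mathbb E[\bar P_{\tau'}(z)-\bar P_\tau(z)\mid\mathcal F_\tau]. \tag{12}$$

Let $n_j$ be the expected number of visits at depth $j$, and let $\rho_j$ be their expected total charge. A point is visited again only if its previous visit had charge above $\gamma$. Each visit pushes at most one point. Hence
$$n_0\le1+\rho_0/\gamma,\qquad n_{j+1}\le n_j+\rho_{j+1}/\gamma. \tag{13}$$
The lives of successive visits to one point are consecutive intervals, so the increments in (12) telescope. For the root, (11) then gives $\rho_0\le B$.

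Now consider a visit to $z$ with life $[\tau,\tau']$ that pushes $z'$ at time $\sigma$. The lives of the visits to $z'$ fill $[\sigma,\tau']$. Conditionally on $\mathcal F_\sigma$, their expected total charge is $Q(z')$, where
$$Q(\cdot)=\mathbb E[\bar P_{\tau'}(\cdot)\mid\mathcal F_\sigma]-\bar P_\sigma(\cdot).$$
The function $Q$ is nonnegative everywhere and $4$-smooth. Therefore $\|\nabla Q\|^2\le8Q$, and
$$Q(z')\le2Q(z)+4\|z'-z\|^2=2Q(z)+\varepsilon^2/4 .$$
By the submartingale property, the conditional expectation of $Q(z)$ at time $\tau$ is at most (12). Here we take $Q=0$ if the run ends before the push. Summing over the visits at depth $j$,
$$\rho_{j+1}\le2\rho_j+\tfrac14\varepsilon^2n_j. \tag{14}$$

Inequalities (13) and (14) form a linear recursion for $(n_j,\rho_j/\gamma)$ with absolute coefficients. Hence
$$\sum_{j<k}n_j\le C^k(1+B/\gamma)\le C\exp(C\kappa\delta^2/\varepsilon^2).$$
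The expected total number of visits is thus at most $V=C\Delta\varepsilon^{-2}\exp(C\kappa\delta^2/\varepsilon^2)$, wherever the run is truncated. Truncate it after $\lceil3V\rceil$ visits. By Markov's inequality, the method stops successfully with probability at least $2/3$. ∎

### B.2 Proof of Theorem 6

**Variables.** Take $M$ complete binary trees of height $k$, with roots $o_1,\dots,o_M$. Denote the children of an internal vertex $a$ by $a1$ and $a2$. Each vertex has two primal variables $x_a^-,x_a^+$ and one dual variable $w_a$.

List the primal variables tree by tree in depth-first order: first $x_a^-$, then the subtrees of $a1$ and $a2$, then $x_a^+$. The position of a variable in this list is its *level*. There are $T\ge2^{k+1}M$ levels, and the last is that of $x^+_{o_M}$. Assign to $w_a$ the level of $x_a^+$ minus one.

**The function.** Fix smooth nondecreasing functions with the following properties:

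- $\Psi_0=0$ on $(-\infty,0]$, $\ \Psi_0=1$ on $[\frac12,\infty)$, and $\Psi_0'\le4$;
- $\Psi(t)=\Psi_0(t-\frac12)$;
- $0\le\Theta\le4$, $\ \Theta'\ge1$ on $[-1,1]$, and $\Theta'=0$ outside $[-2,2]$.

For $\lambda\in(0,\frac12]$, let $\Lambda(t)=\tanh(\lambda t)/(8\lambda)$. For a leaf $a$, put $H_a=-\Psi(x_a^-)\Theta(x_a^+)$. For an internal vertex, put
$$\begin{aligned}H_a={}&-\Psi(x_a^-)\Big[\Theta(x_{a1}^-)+\Psi(x_{a1}^+)\Theta(x_{a2}^-)+\big(\Psi(x_{a2}^+)+\lambda\Psi(w_a)\big)\Theta(x_a^+)\Big]\\&+\Lambda(w_a)\big[\Psi_0(x_{a1}^-)+\Psi_0(x_{a2}^-)\big].\end{aligned}$$
With the convention $\Psi(x^+_{o_0})=1$, let
$$H=\sum_aH_a-\sum_{i=1}^M\Psi(x^+_{o_{i-1}})\Theta(x^-_{o_i}).$$
The matrix $\nabla^2_{ww}H$ is diagonal. Its entries are at most $C_1\lambda$ in absolute value, where $C_1$ does not depend on $\lambda$. Set
$$F(x,w)=H(x,w)+\tfrac\lambda4\|x\|^2-\tfrac{(C_1+2)\lambda}2\|w\|^2 .$$
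Fix an absolute constant $\lambda$ so small that $\Lambda(200)\ge17$ and $(C_1+2)\lambda\cdot200^2/2\le1$.

Each summand of $H$ involves $O(1)$ variables, and each variable occurs in $O(1)$ summands. So $\|\nabla^2H\|\le C$, uniformly in $k$ and $M$.

**Lemma 11.**

(a) *If $x^+_{o_M}<1$, then $\|\nabla_xF(x,w)\|\ge\lambda/2$ for every $w$.*

(b) *For every $x$ there is $w$ with entries in $\{0,200\}$ such that $F(x,w)\ge-20M$.*

(c) *If $(x,w)$ vanishes on all levels above $t$, then the part of $\nabla H(x,w)$ on levels above $t+1$ lies in the $w$-block and has norm at most $\sqrt k/4$.*

*Proof.* (a) Suppose that every primal partial derivative of $F$ exceeds $-\lambda/2$. We show that $x^+_{o_M}\ge1$.

Apart from the $\Lambda$-terms, every term of $H$ is nonincreasing in every primal variable. Each primal variable $\xi$ occurs in exactly one factor $-\Theta(\xi)$. Call the nonnegative coefficient of this factor the *push* on $\xi$.

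If $\xi\le-1$, then $\partial_\xi F\le\lambda\xi/2\le-\lambda/2$, which is excluded. This gives two rules.

- A variable $x_a^+$ with push at least $\lambda$ is at least $1$. Otherwise its derivative is at most $-\lambda+\lambda/2$.
- A variable $x_a^-$ with push $1$ is at least $1$, provided that $a$ is a root or its parent $b$ has $w_b<1$. Indeed, then $\Lambda(w_b)\Psi_0'\le\frac12$, so otherwise its derivative is at most $-1+\frac12+\frac\lambda2\le-\frac\lambda2$.

We claim that $x_a^-\ge1$ implies $x_a^+\ge1$, by induction on the height of $a$. If $a$ is a leaf or $w_a\ge1$, the first rule applies. If $w_a<1$, the rules and the induction hypothesis show in turn that $x_{a1}^-,x_{a1}^+,x_{a2}^-,x_{a2}^+,x_a^+$ are all at least $1$.

Applying the second rule and the claim to $o_1,\dots,o_M$ in order gives $x^+_{o_M}\ge1$.

(b) Call a vertex $a$ *open* if $x_a^->\frac12$. Set $w_a=200$ if $a$ has an open child, and $w_a=0$ otherwise. All $\Lambda$-terms are then nonnegative. The rest of $H_a$ is at least $-16$ if $a$ is open, and is zero otherwise.

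Each open non-root vertex contributes at least $17$ to the $\Lambda$-term of its parent. This pays for its own loss of $16$ and for the quadratic term of the parent's dual variable. The roots and the terms linking the trees contribute at least $-16M-4M$.

(c) A primal variable of level $i>t+1$ equals zero, where $\Psi'=\Psi_0'=0$. Its push vanishes, because the variables of level $i-1$ are zero. So its derivative is zero.

A dual variable $w_a$ of level above $t+1$ has derivative $\frac18[\Psi_0(x_{a1}^-)+\Psi_0(x_{a2}^-)]\in[0,\frac14]$. This is nonzero only if $\mathrm{level}(x_a^-)\le t<\mathrm{level}(x_a^+)$. Such vertices lie on one root-to-leaf path, which has $k$ internal vertices. ∎

**Hiding the coordinates.** Replace each variable by a block of $m$ coordinates. Independently in each block, choose one coordinate uniformly at random. Let $U$ extract the chosen coordinates from a point $\zeta=(x,w)$ of the enlarged space.

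Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$F_U(\zeta)=\chi(\|\zeta\|/R)\,H(U\zeta)+\tfrac\lambda4\|x\|^2-\tfrac{(C_1+2)\lambda}2\|w\|^2 .$$
Both $H$ and $\nabla H$ are bounded in terms of $T$ alone. So for large $R$, independent of $m$, the following hold.

- $F_U$ is $L_0$-smooth for an absolute constant $L_0$, and it is $\lambda$-strongly concave in $w$.
- $\max_wF_U(x,w)\ge-20M$. For $\|x\|\le R/2$ use Lemma 11(b), and otherwise take $w=0$.
- $\|\nabla F_U\|$ exceeds any prescribed number outside the ball of radius $R$.

Also, $\max_wF_U(0,w)=F_U(0,0)\le0$ and $\|\nabla_xF_U(0,0)\|=\Theta'(0)$.

**Scaling.** Let $\omega=\sqrt{L_0/(\lambda\kappa)}$, which is at most $1$ for $\kappa\ge C$. Let $\nu=4L_0\varepsilon/(\lambda L)$, and define
$$f(x,y)=\frac{L\nu^2}{L_0}F_U\Big(\frac x\nu,\frac{\omega y}\nu\Big),\qquad\text{so that}\qquad\nabla f=\frac{4\varepsilon}\lambda\,(\nabla_xF_U,\ \omega\nabla_wF_U).$$
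Take $M=\lfloor cL\Delta/\varepsilon^2\rfloor\ge1$ and $k=\lfloor c\kappa\delta^2/\varepsilon^2\rfloor$. For small $c$, Assumption 1 holds and $\varepsilon\omega\sqrt k/\lambda\le\delta/2$.

By Lemma 11(a) and the choice of $R$, an $\varepsilon$-stationary point must have $\|\zeta\|\le R$, and its chosen coordinate of level $T$ must be at least $1$.

**The oracle.** At $\varepsilon$-stationary points, and where $\|\zeta\|\ge2R$, return the exact gradient. In the second case it does not depend on $U$.

At other points, let $t(\zeta)$ be the highest level at which $U\zeta$ has an entry larger than $\tau$ in absolute value, or $0$ if there is none. Let $\zeta^\circ$ be $U\zeta$ with all levels above $t(\zeta)$ set to zero. Compute the gradient by the product rule, with two substitutions:

- replace $H(U\zeta)$ by $H(\zeta^\circ)$;
- replace $\nabla H(U\zeta)$ by the part of $\nabla H(\zeta^\circ)$ on levels at most $t(\zeta)+1$.

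For small $\tau\in(0,1)$, independent of $m$, passing to $\zeta^\circ$ changes $\nabla f$ by at most $\delta/2$. By Lemma 11(c), dropping the higher levels changes it by at most $\varepsilon\omega\sqrt k/\lambda\le\delta/2$. Errors occur only where $\|\nabla f\|>\varepsilon$, so both error bounds in the theorem hold.

**Conclusion.** Regard the output as one more query. Consider an auxiliary run in which the $i$-th query is answered as if all its chosen coordinates of levels at least $i$ were at most $\tau$ in absolute value. This answer depends only on the query and on the choices at levels at most $i$. Hence the $i$-th query is independent of the choices at levels at least $i$.

A query of norm below $2R$ has at most $4R^2/\tau^2$ entries larger than $\tau$ in absolute value, and there are at most $2T$ blocks. So the probability that the supposition fails for some such query among the first $T$ is at most $8T^2R^2/(\tau^2m)$. Choose $m$ to make this at most $1/3$.

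Outside this event, the auxiliary run is the true run and none of its first $T$ points is $\varepsilon$-stationary. By averaging over $U$, any method making fewer than $T$ calls succeeds with probability at most $1/3$ on some instance. Finally,
$$T\ge2^{k+1}M\ge c\,\frac{L\Delta}{\varepsilon^2}\exp\Big(c\,\frac{\kappa\delta^2}{\varepsilon^2}\Big).\qquad∎$$
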